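# The diameter of credible sets and confidence sets for communities in planted bi-section models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credible set for the community assignment in the planted bi-section model can be chosen to have minimal order or minimal diameter. We show that these choices differ, assuming throughout that the odds ratio of the two edge probabilities stays bounded. Between the thresholds for almost-exact and exact recovery, we find the least diameter of a credible or confidence set, including its constant. The credible set of minimal order is wider by an explicit factor, which equals $\min_{u>0}\cosh(u)/u=1.5088\ldots$ when the odds ratio tends to one. Its order is found as well. At bounded signal-to-noise ratio and diverging degree, this set contains nearly orthogonal partitions in a range where other confidence sets do not. Finally, on an interval *above* the Kesten–Stigum threshold, every consistent confidence set has the same diameter as the whole parameter space.

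## 1. Community detection and the size of confidence sets

Community detection asks for a hidden partition of the vertices of a random graph. In the planted bi-section model there are two communities of $n$ vertices each. Edges appear independently, with probability $p_n$ inside a community and $q_n$ across. With $\bar p_n=(p_n+q_n)/2$, the relevant quantities are

$$
\mu_n=\Bigl(\sqrt{p_n(1-q_n)}-\sqrt{q_n(1-p_n)}\Bigr)^2,\quad
s_n=\frac{n(p_n-q_n)^2}{2\bar p_n(1-\bar p_n)},\quad
\lambda_n=\Bigl|\log\frac{p_n(1-q_n)}{q_n(1-p_n)}\Bigr|.
$$

We assume that $\lambda_n$ is bounded. The distance between two partitions is the least number of pair exchanges that takes one to the other. It is at most $\lfloor n/2\rfloor$.

Point estimation is well understood. At bounded degree and with independent labels, estimators correlated with the truth exist exactly above the Kesten–Stigum threshold $s_n=1$ (Massoulié, 2014; Mossel et al., 2015, 2018). Almost-exact recovery is possible if and only if $n\mu_n\to\infty$. The sharp condition for exact recovery (Abbe et al., 2016; Mossel et al., 2016) can be written as $m_n\to0$, where

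$$
m_n=\frac{\cosh(\lambda_n/4)}{\sqrt{\pi n\mu_n}}\;n\,e^{-n\mu_n}. \tag{1}
$$

In between, the minimax number of errors is $ne^{-(1+o(1))n\mu_n}$ (Zhang and Zhou, 2016). Zhou and Li (2018) obtain the polynomial correction, up to constant factors, in a class of general block models.

Much less is known about confidence sets. Kleijn and van Waaij (2018) construct them from credible sets, and they name two candidates for a smallest credible set. The first, $E_n$, collects assignments by decreasing posterior weight and has minimal order. They leave its order open, and note that even the right bound is unclear. The second, $D_n$, has minimal diameter, which they bound by any sequence of larger order than $ne^{-n\mu_n/2}$. Later work extends such upper bounds to other block models (van Waaij and Kleijn, 2020; Kleijn and van Waaij, 2021).

This leads to a question that does not appear to have been asked: *how wide is $E_n$, compared with how wide a confidence set has to be?* Estimation rates do not answer it. They locate typical draws from the posterior, whereas a diameter depends on the two most distant members of a set.

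The first goal of this paper is an exact answer when $n\mu_n\to\infty$ and $m_n\to\infty$. If $\lambda_n\to\lambda$, then at every fixed credible level,

$$
\operatorname{diam}D_n\sim m_n,\qquad \operatorname{diam}E_n\sim\kappa(\lambda)\,m_n
$$

in probability, where

$$
\kappa(\lambda)=\min_{j=1,2,\ldots}\frac{\cosh(j\lambda/2)}{j\sinh(\lambda/2)}\quad(\lambda>0),
\qquad \kappa(0)=\min_{u>0}\frac{\cosh u}{u}=1.5088\ldots \tag{2}
$$

Since $\cosh(jx)>\sinh(jx)\ge j\sinh x$, we always have $\kappa(\lambda)>1$. No confidence set improves on the diameter $m_n$. We also determine $\log|E_n|$, which is asymptotic to $\pi m_n$ when $\lambda=0$.

The second goal is to see what remains when $s_n\to s<\infty$. There is a constant $s_*>1$ such that, for $s<s_*$, every consistent confidence set has diameter exactly $\lfloor n/2\rfloor$. So the Kesten–Stigum threshold is not the threshold for confidence sets of non-trivial diameter. At diverging degree, confidence sets of diameter at most $(\frac12-c)n$ exist for $s>1.455$. Yet $E_n$ has diameter $n/2-o(n)$ for all $s<4\mathsf P_*^2\approx2.33$, where $\mathsf P_*$ is Parisi's constant.

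Several ingredients come from earlier work. The edge imbalance at single vertices is central in Mossel et al. (2016). Banks et al. (2016) study the partitions that are as likely as the planted one by a first-moment bound. The constant $4\mathsf P_*^2$ is due to Dembo et al. (2017), who found it for the minimum bi-section test, and Theorem 4.5 adapts their comparison with a spin glass. Credible balls for partitions were proposed by Wade and Ghahramani (2018).

Section 2 introduces the model and expands the likelihood ratio. Section 3 treats almost-exact recovery, Section 4 treats bounded signal-to-noise ratios, and Section 5 discusses what is left open. Appendix A contains conventions and quoted results, and Appendix B a Gaussian comparison.

## 2. The planted bi-section model, credible sets and likelihood ratios

In this section we fix notation, relate credible levels to coverage, and prepare the theorems of Section 3. We often drop the index $n$ from $p_n$, $q_n$, $\mu_n$ and $m_n$.

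### 2.1 The planted bi-section model

Let $N=2n$, let $\Sigma_n=\{\sigma\in\{\pm1\}^N:\sum_i\sigma_i=0\}$, and let $\Theta_n$ consist of the pairs $\theta=\{\sigma,-\sigma\}$. The pair-exchange distance is

$$
k(\theta,\theta')=\tfrac14\bigl(N-|\langle\sigma,\sigma'\rangle|\bigr).
$$

Under $P_\theta$, the entries $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables, with mean $p$ if $\sigma_i=\sigma_j$ and mean $q$ otherwise. We put $X_{ii}=0$. The true assignment is $\theta_0=\{\tau,-\tau\}$.

The prior is uniform, and $P^\Pi=|\Theta_n|^{-1}\sum_\theta P_\theta$. With $\ell=\log\frac{p(1-q)}{q(1-p)}=\pm\lambda_n$, the posterior is

$$
\Pi(\{\theta\}|X)\propto\exp\Bigl(\frac\ell2\sum_{i<j}X_{ij}\sigma_i\sigma_j\Bigr). \tag{3}
$$

Throughout, $0<\lambda_n\le\Lambda$ for a constant $\Lambda$. By passing to the complement of the graph, we may assume $p+q\le1$. Then, with constants depending only on $\Lambda$,

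$$
p\asymp q,\qquad |p-q|\asymp\lambda_np,\qquad \mu\asymp\lambda_n^2p\asymp s_n/n. \tag{4}
$$

Suppose that $Y=\ell\sum_{i<j}c_{ij}X_{ij}$, where $|c_{ij}|\le2$ and at most $J$ coefficients are non-zero. From (4) and $e^u-1-u\le u^2e^{|u|}$ we get

$$
\log\mathbb E\,e^{t(Y-\mathbb EY)}\le C\mu Jt^2e^{2\lambda_n|t|},\qquad t\in\mathbb R. \tag{5}
$$

### 2.2 Credible sets and their coverage

A credible set of level $\gamma_n$ is a set of posterior mass at least $\gamma_n$. Let $D_n$ be one of least diameter. List $\Theta_n$ by decreasing posterior weight, breaking ties arbitrarily, and let $E_n$ be the shortest initial segment of mass at least $\gamma_n$. Let $\bar E_n$ be $E_n$ together with all assignments tied with its last member. Everything proved below for $E_n$ holds for $\bar E_n$, with the same proof.

By Bayes's rule, every set-valued map $C(X)$ and every set $\mathcal G$ of graphs satisfy

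$$
\frac1{|\Theta_n|}\sum_\theta P_\theta\bigl(\theta\in C(X),\,X\in\mathcal G\bigr)=\int_{\mathcal G}\Pi(C(X)|X)\,dP^\Pi. \tag{6}
$$

Permutations of the vertices act transitively on $\Theta_n$. So a permutation-invariant statistic has the same law under every $P_\theta$ and under $P^\Pi$. Likewise, an equivariant map $C$ has constant coverage. With (6), this gives the classical fact that an equivariant credible set is a confidence set of the same level. It applies to $\bar E_n$. For $D_n$, which need not be unique, we use the following substitute.

**Lemma 2.1.** *There is an equivariant credible set of level $2\gamma_n-1$ whose diameter is at most $\operatorname{diam}D_n$.*

*Proof.* Take the assignments that lie in more than half of all level-$\gamma_n$ credible sets of least diameter. Any two of them lie in a common such set. By Markov's inequality, the other assignments have posterior mass at most $2(1-\gamma_n)$. ∎

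### 2.3 Likelihood ratios near the true assignment

In this subsection and in Section 3 we assume that

$$
n\mu_n\to\infty,\qquad m_n\to\infty,\qquad\lambda_n\to\lambda\in[0,\Lambda]. \tag{7}
$$

In particular, $n\mu\le\log n$ for large $n$. Define $h_i=\ell\tau_i\sum_jX_{ij}\tau_j$, and let

$$
\nu=2\tanh(\lambda/4)\sum_{x\in\lambda\mathbb Z}e^{x/2}\delta_x\quad(\lambda>0),\qquad
\nu(dx)=\tfrac12e^{x/2}dx\quad(\lambda=0).
$$

Write $x_\pm=\max(\pm x,0)$. Direct summation gives

$$
\int\frac{d\nu(x)}{1+e^{|x|}}=1,\qquad G:=\int x_-\,d\nu(x)=\frac{\lambda}{\sinh(\lambda/2)}, \tag{8}
$$

with $G=2$ if $\lambda=0$.

**Lemma 2.2.** *Let $f$ be continuous $\nu$-almost everywhere, with $|f(x)|\le Ce^{-x/2-c|x|}$ for some $c,C>0$. Then, for either true community $V$,*

$$
\frac2m\sum_{i\in V}f(h_i)\to\int f\,d\nu\quad\text{in probability.}
$$

*Proof.* Tilt the law of the edges at $i$ by $e^{-h_i/2}$. The normalising constant is

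$$
\mathbb E\,e^{-h_i/2}=\frac{(1-\mu)^n}{1-p+pe^{-\ell/2}}\sim e^{-n\mu},
$$

because $n\mu^2\to0$ and $\lambda_np\le C\sqrt\mu\to0$. After tilting, all $N-1$ edges have odds $\sqrt{pq/((1-p)(1-q))}$. The integer $h_i/\ell$ then has mean in $[-1,0]$ and variance

$$
v=\frac{(N-1)\mu}{4(1-\mu)\sinh^2(\lambda_n/4)}.
$$

Note that $\lambda_n^2v\asymp n\mu\to\infty$. Apply the local limit theorem (A1) to $h_i/\ell+n$ and undo the tilt. For $x\in\lambda_n\mathbb Z$ this yields

$$
N\,P_{\theta_0}(h_i=x)=(1+o(1))\,2m\tanh(\lambda_n/4)\,e^{x/2}. \tag{9}
$$

The relation holds uniformly on bounded sets, and as an upper bound uniformly in all $x$.

Suppose first that $f$ is Lipschitz with compact support. The expectations converge by (9). Given $X_{ij}$, the variables $h_i$ and $h_j$ are independent. Removing the term $X_{ij}$ changes $h_i$ by at most $\lambda_n$, so (9) also gives

$$
\bigl|\mathbb E[f(h_i)|X_{ij}=1]-\mathbb E[f(h_i)|X_{ij}=0]\bigr|\le C\lambda_nm/n.
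$$

Hence $|\operatorname{Cov}(f(h_i),f(h_j))|\le Cp\lambda_n^2m^2/n^2$ for $i\ne j$. The sum therefore has variance $O(m+\mu m^2)=o(m^2)$.

Bounded $f$ of compact support follow by approximation from above and below. For general $f$, (9) shows that the terms with $|h_i|>T$ contribute at most $Ce^{-cT}$ in expected absolute value. ∎

Call a set $S$ of vertices *balanced* if it meets both true communities equally often. Let $\theta_S$ be obtained from $\theta_0$ by changing the labels in $S$. Put $r_n=ne^{-n\mu/4}$, so that $m=o(r_n)$ and $r_n=o(n)$. Let $\mathscr S$ be the family of balanced sets with $|S|\le2r_n$. For large $n$, it parametrises the ball of radius $r_n$ around $\theta_0$, and

$$
k(\theta_S,\theta_{S'})=\tfrac12|S\triangle S'|,\qquad S,S'\in\mathscr S.
$$

Write $H(\theta)=\log(dP_{\theta_0}/dP_\theta)(X)$. For $T>0$ with $T\notin\lambda\mathbb Z$, let $U_T=\{i:|h_i|\le T\}$. By Lemma 2.2, $|U_T|\le C_Tm$ with high probability. The next lemma says that $H$ is nearly additive.

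**Lemma 2.3.** *With high probability,*

$$
\sum_{\theta:\,k(\theta,\theta_0)>r_n}e^{-H(\theta)/2}\le e^{-r_n}. \tag{10}
$$

*Moreover, with $K=1+30\Lambda$, for each fixed $T$ and uniformly over $S\in\mathscr S$,*

$$
\Bigl|H(\theta_S)-\sum_{i\in S}h_i\Bigr|\le K|S\setminus U_T|+o_P(m). \tag{11}
$$

*Proof.* At distance $k$ from $\theta_0$ we have $\mathbb Ee^{-H/2}=(1-\mu)^{2k(n-k)}$, as computed in Kleijn and van Waaij (2018). So the sum in (10) has expectation at most

$$
\sum_{r_n<k\le n/2}\binom nk^2e^{-kn\mu}\le\sum_{k>r_n}\bigl(e^{2-n\mu/2}\bigr)^k=o(e^{-r_n}).
$$

This proves (10). By (3),

$$
H(\theta_S)=\sum_{i\in S}h_i-2R(S),\qquad R(S)=\ell\sum_{i<j;\ i,j\in S}X_{ij}\tau_i\tau_j.
$$

Let $e(S)$ be the number of edges inside $S$, and let $Y(S)$ be either $R(S)$ or $\lambda_ne(S)$. Fix $b>12\lambda$. We claim that, with high probability,

$$
|Y(S)-\mathbb EY(S)|\le b|S|\quad\text{for all sets }S\text{ with }|S|\le2r_n. \tag{12}
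$$

For $1\le j\le2r_n$, put $y=eN/j\ge e^{n\mu/4}$. There are at most $y^j$ sets of size $j$, and $\mu j\le8e(\log y)/y$. Use (5) with $t=\pm3(\log y)/b$, so that $e^{2\lambda_n|t|}\le\sqrt y$. For large $n$, a given set violates (12) with probability at most

$$
2\exp\bigl(-3j\log y+C_b\,j(\log y)^3/\sqrt y\bigr)\le2y^{-2j}.
$$

The union bound is at most $2\sum_{j\ge1}e^{-jn\mu/4}\to0$, which proves the claim.

*The case $\lambda=0$.* For balanced $S$ of size $2k\le2r_n$,

$$
|\mathbb ER(S)|=\lambda_n|k^2(p-q)-kp|\le C(\mu r_n+\sqrt\mu)k=o(k).
$$

Here $b>0$ is arbitrary, so $|R(S)|\le o_P(1)|S|$ uniformly. Now (11) follows from $|S|\le|U_T|+|S\setminus U_T|$.

*The case $\lambda>0$.* Now $p\asymp\mu$, so $\mathbb Ee(S)=o(|S|)$. Taking $b=13\lambda$ gives $e(S)\le14|S|$ whenever $|S|\le2r_n$. Let $d_v$ be the number of neighbours of $v$ in $U_T$. Since $d_v\le1+\binom{d_v}2$,

$$
e(S)\le e(U_T)+\sum_v\binom{d_v}2+15|S\setminus U_T|.
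$$

The first two terms count paths of one or two edges whose endpoints $i,j$ lie in $U_T$. For a given path, delete from $h_i$ and $h_j$ the terms indexed by pairs of vertices of that path. What remains is independent for $i$ and $j$, and independent of the path's edges. By (9), the expected number of such paths is at most

$$
C(n^2p+n^3p^2)(m/n)^2\le Cm(n\mu)^2e^{-n\mu}=o(m).
$$

Since $|R(S)|\le\Lambda e(S)$, this proves (11). ∎

Put $\tilde h_i=h_i-K1\{i\notin U_T\}$. By (11),

$$
H(\theta_S)\ge\sum_{i\in S}\tilde h_i-o_P(m),\qquad S\in\mathscr S. \tag{13}
$$

For continuous $f$ as in Lemma 2.2, that lemma and dominated convergence give

$$
\frac1m\sum_if(\tilde h_i)\to\int f\,d\nu\quad\text{as }n\to\infty\text{ and then }T\to\infty. \tag{14}
$$

Given $X$, let $Q_T$ be the law of a random set that contains each vertex $i$ independently with probability $1/(1+e^{\tilde h_i})$. Finally, for $\beta>\frac12$, define

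$$
Z(\beta)=\sum_\theta e^{-\beta H(\theta)},\qquad F(\beta)=\int\log(1+e^{-\beta x})\,d\nu(x).
$$

**Lemma 2.4.** *For each $\beta>\frac12$, $m^{-1}\log Z(\beta)\to F(\beta)$ in probability. Moreover:*

*(i) for each $\epsilon>0$ there is $c>0$ such that $\Pi(|H|>\epsilon m\,|X)\le e^{-cm}$ with high probability;*

*(ii) for each $\delta>0$ and each large enough $T$, with high probability, $\Pi(\{\theta_S\}|X)\le e^{\delta m}Q_T(\{S\})$ for all $S\in\mathscr S$, and all other assignments together have posterior mass at most $e^{-r_n}$.*

*Proof.* By (10) and (13), $Z(\beta)\le1+e^{o_P(m)}\prod_i(1+e^{-\beta\tilde h_i})$. The upper bound follows from (14).

For the lower bound, draw $S\subset U_T$ by including each $i$ independently with probability $1/(1+e^{\beta h_i})$. Fix a small $\eta>0$. By Lemma 2.2 and Chebyshev's inequality, with conditional probability at least $\frac12$ we can balance $S$ by deleting at most $\eta m$ vertices. This changes $\sum_Sh_i$ by at most $T\eta m$. Each balanced set arises from at most $(eC_T/\eta)^{\eta m}$ sets $S$. So, by (11),

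$$
Z(\beta)\ge\tfrac12e^{-\beta T\eta m-o_P(m)}(eC_T/\eta)^{-\eta m}\prod_{i\in U_T}(1+e^{-\beta h_i}).
$$

Let $n\to\infty$, then $\eta\to0$, then $T\to\infty$.

For (i), note that $F'(1)=-\int x(1+e^x)^{-1}d\nu=0$, because $e^{x/2}/(1+e^x)$ is even. Now take $u>0$ small in

$$
\Pi(\pm H>\epsilon m\,|X)\le e^{-u\epsilon m}Z(1\mp u)/Z(1).
$$

For (ii), inequality (13) bounds $\Pi(\{\theta_S\}|X)/Q_T(\{S\})$ by $e^{o_P(m)}\prod_i(1+e^{-\tilde h_i})/Z(1)$. By (14), this is at most $e^{\delta m}$ for large $T$. The last claim follows from (10) and $Z(1)\ge1$. ∎

## 3. Diameter and order of credible sets under almost-exact recovery

In this section we use Lemmas 2.3 and 2.4 to measure $D_n$ and $E_n$. Besides (7), we assume that

$$
\gamma_n(1-\gamma_n)=e^{-o(m_n)}. \tag{15}
$$

This allows all fixed levels, as well as levels that tend to zero or one at a sub-exponential rate.

### 3.1 Credible sets of minimal diameter

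**Theorem 3.1.** *Assume (7). For every $\epsilon\in(0,1)$ there is $c>0$ such that, with high probability,*

*(i) some set of diameter at most $(1+\epsilon)m_n$ has posterior mass at least $1-e^{-cm_n}$;*

*(ii) every set of diameter at most $(1-\epsilon)m_n$ has posterior mass at most $e^{-cm_n}$.*

*In particular, under (15), $\operatorname{diam}(D_n)/m_n\to1$ in probability.*

*Proof.* (i) Let $S^*=\{i:\tilde h_i<0\}$. The set

$$
\{\theta_S:S\in\mathscr S,\ |S\triangle S^*|\le(1+\epsilon)m\}
$$

has diameter at most $(1+\epsilon)m$. Under $Q_T$, the variable $|S\triangle S^*|$ is a sum of independent indicators with mean $\sum_i(1+e^{|\tilde h_i|})^{-1}$. By (8) and (14), this mean is at most $(1+\epsilon/2)m$ for large $T$. Chernoff's bound gives $Q_T(|S\triangle S^*|>(1+\epsilon)m)\le e^{-c_1m}$, where $c_1$ depends only on $\epsilon$. Apply Lemma 2.4(ii) with $\delta=c_1/2$.

(ii) We combine the blowing-up argument (see Marton, 1986) with an antithetic coupling. Fix $T_0$ and $C_0$ such that $U=U_{T_0}$ satisfies, with high probability,

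$$
\sum_{i\in U}(1+e^{|h_i|})^{-1}\ge(1-\epsilon/2)m,\qquad|U|\le C_0m.
$$

For $T\ge T_0$, the law $Q$ of $S\cap U$ under $Q_T$ does not depend on $T$. Choose $c$ with $\sqrt{3cC_0/2}<\epsilon/2$, and apply Lemma 2.4(ii) with $\delta=c$.

Let $A$ be any set with $\Pi(A|X)>e^{-cm}$, and put $\mathscr F=\{S\cap U:S\in\mathscr S,\ \theta_S\in A\}$. Then

$$
Q(\mathscr F)\ge e^{-cm}(e^{-cm}-e^{-r_n})\ge e^{-3cm}.
$$

Let $d(S)$ be the Hamming distance from $S\subset U$ to $\mathscr F$. The bounded differences inequality gives $Q(d=0)\le\exp(-2(\mathbb E_Qd)^2/|U|)$. Hence $\mathbb E_Qd<\epsilon m/2$.

Now couple two sets $S,S'$ of law $Q$, independently across vertices, so that the less likely outcome at a vertex never occurs in both. (If $h_i=0$, designate either outcome.) Then $i\in S\triangle S'$ with probability $2/(1+e^{|h_i|})$. By the triangle inequality,

$$
2\operatorname{diam}A\ge\mathbb E\bigl[|S\triangle S'|-d(S)-d(S')\bigr]>2(1-\epsilon)m.\qquad∎
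$$

**Corollary 3.2.** *Assume (7). There are consistent confidence sets of diameter at most $(1+o_P(1))m_n$. Conversely, any confidence sets $C_n$ of levels $\gamma_n$ satisfy, for every $\epsilon\in(0,1)$,*

$$
\max_\theta P_\theta\bigl(\operatorname{diam}C_n>(1-\epsilon)m_n\bigr)\ge\gamma_n-o(1).
$$

*Proof.* For the first claim, use Lemma 2.1 at level $1-1/m_n$. The event in Theorem 3.1(ii) is permutation-invariant, so it has high $P^\Pi$-probability. Then (6) gives $\gamma_n\le P^\Pi(\operatorname{diam}C_n>(1-\epsilon)m_n)+o(1)$. ∎

### 3.2 Credible sets of minimal order

A typical posterior draw falls short of the maximal log-likelihood by about $Gm$. It spends this budget on a mixture of vertices with small and large $|h_i|$. The set $E_n$ also contains the atypical assignments that spend the budget on the cheapest vertices only, and these determine its diameter.

**Theorem 3.3.** *Assume (7) and (15). With $\kappa$ as in (2),*

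$$
\frac{\operatorname{diam}E_n}{m_n}\to\kappa(\lambda),\qquad\frac{\log|E_n|}{m_n}\to F(1)
$$

*in probability. Here $F(1)=\pi$ if $\lambda=0$, and otherwise*

$$
F(1)=2\tanh(\lambda/4)\sum_{j\in\mathbb Z}e^{j\lambda/2}\log(1+e^{-j\lambda}).
$$

*Proof.* Sub-level sets of $H$ are initial segments of the list that defines $E_n$. By Lemma 2.4(i) and (15), for every $\epsilon>0$, with high probability,

$$
\{H<-\epsilon m\}\subset E_n\subset\{H\le\epsilon m\}. \tag{16}
$$

Every member of $E_n$ thus has weight at least $e^{-\epsilon m}/Z(1)$. The members of weight at most $e^{\epsilon m}/Z(1)$ carry mass at least $\gamma_n/2$. Therefore

$$
\tfrac12\gamma_ne^{-\epsilon m}Z(1)\le|E_n|\le e^{\epsilon m}Z(1),
$$

which gives the limit for the order. If $\lambda=0$, the substitution $y=e^{x/2}$ gives $F(1)=\int_0^\infty\log(1+y^{-2})\,dy=\pi$.

Call $t>0$ *admissible* if $\lambda=0$ or $t\in\lambda\mathbb Z$, and define

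$$
\psi_t(x)=\max(0,\,t-x,\,-2x)=(t-x)_++(-t-x)_+=(t-|x|)_++2x_-.
$$

Translation by an admissible $t$ multiplies $\nu$ by $e^{t/2}$. So $\int\psi_t\,d\nu=2G\cosh(t/2)$, and by (8),

$$
\kappa(\lambda)=\min_{t\text{ admissible}}\frac1{2t}\int\psi_t\,d\nu. \tag{17}
$$

*Upper bound for the diameter.* By (10) and (16), any two members of $E_n$ are of the form $\theta_S,\theta_{S'}$ with $S,S'\in\mathscr S$. A vertex lies in none, one or both of these sets, so

$$
t|S\triangle S'|-\sum_{i\in S}\tilde h_i-\sum_{i\in S'}\tilde h_i\le\sum_i\psi_t(\tilde h_i).
$$

With (13) and (16), this gives $2t\operatorname{diam}E_n\le\sum_i\psi_t(\tilde h_i)+2\epsilon m+o_P(m)$. Apply (14) and (17), and let $\epsilon\to0$.

*Lower bound for the diameter.* Choose an admissible $t$ and a function $w$ such that

$$
\int|x|\,w(x)\,d\nu(x)=2G,
$$

where $w=1$ on $(-t,t)$, $w=0$ outside $[-t,t]$, and $w(t)=w(-t)\in[0,1]$. Then

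$$
t\int w\,d\nu=\int(t-|x|)_+\,d\nu+2G=\int\psi_t\,d\nu\ge2t\,\kappa(\lambda).
$$

Fix $u\in(0,1)$, and $T>t$ so large that $\int_{[-T,0]}x_-\,d\nu>(1-u/2)G$. Construct random sets $S,S'\subset U_T$, independently for each $i\in U_T$, as follows. With probability $(1-u)w(h_i)$, put $i$ in exactly one of the two sets, chosen by a fair coin. Otherwise put $i$ in both if $h_i<0$, and in neither if $h_i\ge0$. If $\lambda>0$, we first round $h_i$ to $\lambda\mathbb Z$ in this rule, so that all probabilities are $\nu$-almost everywhere continuous functions of $h_i$.

By Lemma 2.2 and Chebyshev's inequality, in probability,

$$
\frac{|S\triangle S'|}m\to(1-u)\int w\,d\nu,\qquad
\frac1m\sum_{i\in S}h_i\to\int_{[-T,T]}\Bigl(\frac{1-u}2|x|w(x)-x_-\Bigr)d\nu<-\frac{uG}2.
$$

The second limit also holds for $S'$. Lemma 2.2 applies to each community separately, so both sets can be balanced by deleting $o_P(m)$ vertices. This does not affect the limits. By (11) and (16), the two resulting assignments lie in $E_n$ with high probability. Hence $\operatorname{diam}E_n\ge((1-u)\kappa(\lambda)-o_P(1))m$. Let $u\to0$. ∎

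**Example 3.4.** Let $p_n=2n^{-1}\log n$ and $q_n=\frac12n^{-1}\log n$. Then $\lambda=\log4$, and the minimum in (2) is attained at $j=2$. The least diameter is asymptotic to $\frac32\sqrt{n/(\pi\log n)}$, and $E_n$ is wider by the factor $17/12$.

The excess width can be removed without increasing the order.

**Corollary 3.5.** *Assume (7). There are consistent confidence sets with diameter $(1+o_P(1))m_n$ and order $\exp((F(1)+o_P(1))m_n)$. Neither constant can be lowered.*

*Proof.* At level $1-1/m_n$, intersect $\bar E_n$ with the set of Lemma 2.1. The result is an equivariant credible set of level $1-3/m_n$, and Theorems 3.1 and 3.3 give its diameter and order. The diameter is optimal by Corollary 3.2. By Theorem 3.3 at level $1/m_n$, with high probability every set of order at most $e^{(F(1)-\epsilon)m_n}$ has posterior mass below $1/m_n$. Optimality of the order then follows from (6). ∎

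## 4. Diameters at bounded signal-to-noise ratio

When $s_n$ is bounded, errors are of order $n$. The question is then whether a confidence set can have a smaller diameter than $\Theta_n$ itself. In this section we regard the posterior as a sign-symmetric law on $\Sigma_n$.

### 4.1 Confidence sets just above the Kesten–Stigum threshold

Just above the threshold, two independent posterior draws have a small overlap. We shall steer that overlap to zero without changing the law of either draw. Two lemmas are needed. The first uses a second-moment argument in the manner of Banks et al. (2018).

**Lemma 4.1.** *Let $\epsilon\in(0,1)$ and $s_n\le1+\epsilon^2/12$. If $X\sim P^\Pi$ and $\sigma,\sigma'$ are independent posterior draws, then $|\langle\sigma,\sigma'\rangle|\le\epsilon N$ with high probability.*

*Proof.* Let $L_\sigma$ be the likelihood ratio with respect to the Erdős–Rényi law $P_{\rm ER}$ with edge probability $\bar p$. Let $\bar L$ be its average over $\Sigma_n$. Then $P^\Pi(\bar L<1/N)\le1/N$, and

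$$
\int L_\sigma L_{\sigma'}\,dP_{\rm ER}=\prod_{i<j}\Bigl(1+\frac{s_n}N\sigma_i\sigma_j\sigma_i'\sigma_j'\Bigr)\le e^{s_n\langle\sigma,\sigma'\rangle^2/(2N)}.
$$

The probability that the overlap exceeds $\epsilon N$ in absolute value is therefore at most

$$
\frac1N+\frac N{|\Sigma_n|^2}\sum_{|\langle\sigma,\sigma'\rangle|>\epsilon N}e^{s_n\langle\sigma,\sigma'\rangle^2/(2N)}.
$$

By Chernoff's bound and $|\Sigma_n|\ge2^N/(N+1)$, the fraction of pairs with overlap $xN$ is at most $(N+1)e^{-N(x^2/2+x^4/12)}$. So the second term is at most $N(N+1)^2e^{-N\epsilon^4/24}$. ∎

For $z\in\mathbb R^N$, write $f_i(z)=\ell\sum_jX_{ij}z_j$.

**Lemma 4.2.** *Let $s_n\le2$ and $\omega>0$. There are constants $C_1=C_1(\Lambda)$ and $\delta=\delta(\Lambda,\omega)>0$ such that, with high probability,*

$$
\sum_i|f_i(\sigma)|\le C_1N,\qquad\sum_i|f_i(\sigma)-f_i(\tilde\sigma)|\le\omega N,
$$

*for all $\sigma,\tilde\sigma\in\Sigma_n$ that differ in at most $2\delta N$ coordinates.*

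*Proof.* Let $z\in\{0,\pm1\}^N$ have sum zero and at most $aN$ non-zero entries. Let $y\in\{\pm1\}^N$, and put $Y=\sum_iy_if_i(z)$. Since

$$
\mathbb Ef_i(z)=\ell\bigl(\tfrac12(p-q)\tau_i\langle\tau,z\rangle-pz_i\bigr),
$$

(4) gives $|\mathbb EY|\le CaN$. By (5), with $J=aN^2$ and $t=3/b$,

$$
P_{\theta_0}\bigl(Y>(Ca+b)N\bigr)\le\exp\bigl(-3N+C'ab^{-2}e^{6\Lambda/b}N\bigr).
$$

There are at most $6^N$ pairs $(y,z)$, and $6<e^2$. So if $C'ab^{-2}e^{6\Lambda/b}\le1$, then with high probability $\sum_i|f_i(z)|\le(Ca+b)N$ for all such $z$. For the first bound, take $z=\sigma$, $a=1$ and $b$ large. For the second, take $z=(\sigma-\tilde\sigma)/2$, $b=\omega/4$ and $a=2\delta$ small. ∎

**Theorem 4.3.** *There is $s_*=s_*(\Lambda)>1$ with the following property. Suppose that $s_n\le s_*$, and let $C_n$ be confidence sets or credible sets of levels $1-\alpha_n\to1$. Then*

$$
P^\Pi\bigl(\operatorname{diam}C_n(X)=\lfloor n/2\rfloor\bigr)\to1.
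$$

*If the $C_n$ are equivariant, the same holds under every $P_{\theta_0}$.*

*Proof.* Let $X\sim P^\Pi$. Given $X$, consider the following Markov chain on $\Sigma_n$. Pick $(i,j)$ uniformly from $\{1,\ldots,N\}^2$. If $\sigma_i\ne\sigma_j$, replace $(\sigma_i,\sigma_j)$ by $(\xi,-\xi)$, where $\xi=\pm1$ has mean

$$
a_{ij}(\sigma)=\tanh\Bigl(\frac\ell2\sum_{l\ne i,j}(X_{il}-X_{jl})\sigma_l\Bigr).
$$

By (3), this update preserves the posterior for each $(i,j)$.

*Step 1: three couplings.* Run two copies $\sigma,\sigma'$ with the same pairs $(i,j)$, and write $a=a_{ij}(\sigma)$, $a'=a_{ij}(\sigma')$. For a control $u\in\{-1,0,1\}$, let

$$
P(\xi=y,\ \xi'=y')=\tfrac14\bigl[(1+ay)(1+a'y')+uyy'(1-|a|)(1-|a'|)\bigr].
$$

These probabilities are non-negative, and their marginals do not depend on $u$. So each copy remains the chain above, even if $u$ depends on the past.

Let $\chi_{ij}=\frac14(1-\sigma_i\sigma_j)(1-\sigma_i'\sigma_j')\in\{0,1\}$. In one step, the overlap $O=\langle\sigma,\sigma'\rangle$ changes by $2\chi_{ij}(\xi\xi'-\sigma_i\sigma_i')\in\{0,\pm4\}$. Its conditional drift is $B+u\Gamma$, where

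$$
B=\frac2{N^2}\sum_{i,j}\chi_{ij}(aa'-\sigma_i\sigma_i'),\qquad
\Gamma=\frac2{N^2}\sum_{i,j}\chi_{ij}(1-|a|)(1-|a'|).
$$

*Step 2: $\Gamma$ is bounded below, and $B$ varies slowly.* Work on the event of Lemma 4.2. The average of $\chi_{ij}$ is $\frac14(1+O^2/N^2)\ge\frac14$. At most $N/16$ vertices have $|f_i(\sigma)|+|f_i(\sigma')|>32C_1$. Hence at least $N^2/8$ pairs have $\chi_{ij}=1$ and $|a|,|a'|\le\tanh(32C_1+\Lambda)$. In every state, therefore,

$$
\Gamma\ge g:=\tfrac14\bigl(1-\tanh(32C_1+\Lambda)\bigr)^2.
$$

Take $\omega=g/32$ in Lemma 4.2, and decrease $\delta$ so that $\delta\le g/512$. During $M=\lfloor\delta N\rfloor$ steps, each copy changes in at most $2\delta N$ coordinates. Pairs that meet a changed coordinate alter $B$ by at most $64\delta$. For any other pair, $a_{ij}$ changes by at most half the sum of the absolute changes in $f_i$ and $f_j$. These pairs alter $B$ by at most $4\omega$. Whatever the controls,

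$$
|B_t-B_0|\le g/4,\qquad t\le M. \tag{18}
$$

Now put $\epsilon=g\delta/16$ and $s_*=1+\epsilon^2/12$.

*Step 3: $B_0$ is small.* Start from two independent posterior draws, and use $u=0$. At time $M$ the copies are again independent posterior draws. By Lemma 4.1, $|O_0|$ and $|O_M|$ are at most $\epsilon N$ with high probability. Also $O_M-O_0-\sum_{t<M}B_t=o_P(N)$, as it is a sum of bounded martingale differences. With (18),

$$
|B_0|\le g/4+2\epsilon/\delta+o_P(1)=3g/8+o_P(1).
$$

So, with high probability, the graph and the starting point satisfy the bounds of Lemma 4.2, $|O_0|\le\epsilon N$ and $|B_0|\le g/2$. Condition on such a graph and starting point.

*Step 4: steering.* Restart from the same point with $u=-\operatorname{sign}(O_t)$. The overlap is even, so it cannot jump across zero from a value with $|O_t|>2$. By (18), for $t<M$ the process $|O_t|$ has drift at most $-g/4$ whenever $|O_t|>2$.

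Put $\zeta=g/128$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb Ee^{\zeta|O_{t+1}|}\le e^{-\zeta g/8}\,\mathbb Ee^{\zeta|O_t|}+e^{6\zeta}.
$$

At time $t_0=\lceil\delta N/2\rceil$ we have $t_0g/8\ge\epsilon N\ge|O_0|$. Iteration therefore gives $\mathbb E|O_{t_0}|\le C_2$, where $C_2$ depends only on $\Lambda$. Fix an integer $J$. By optional stopping, the probability that $|O_t|>2$ for all $t\in[t_0,t_0+J]$ is at most $4C_2/(gJ)$.

*Step 5: conclusion.* If $|O_t|\le2$, the two copies are at distance exactly $\lfloor n/2\rfloor$. Now remove the conditioning. At each fixed time, each steered copy has the posterior law given $X$. It therefore lies outside $C_n(X)$ with probability at most $\alpha_n$; for confidence sets this follows from (6). Hence

$$
P^\Pi\bigl(\operatorname{diam}C_n<\lfloor n/2\rfloor\bigr)\le2(J+1)\alpha_n+\frac{4C_2}{gJ}+o(1).
$$

Let $n\to\infty$ and then $J\to\infty$. ∎

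### 4.2 A range in which sets of minimal order are needlessly wide

Theorem 4.3 covers both bounded and diverging degrees. We now assume that

$$
s_n\to s\in(0,\infty),\qquad n\bar p(1-\bar p)\to\infty. \tag{19}
$$

For $i\ne j$ and $x\in\mathbb R^N$, define

$$
A_{ij}=\frac{\operatorname{sign}(p-q)(X_{ij}-\bar p)}{\sqrt{N\bar p(1-\bar p)}},\qquad
\Phi(x)=\frac1N\sum_{i\ne j}A_{ij}x_ix_j.
$$

On $\Sigma_n$, the posterior weight is a strictly increasing function of $\Phi$. The Gaussian counterpart is $\tilde\Phi(x)=x^T\tilde Ax/N$, where $\tilde A=\sqrt s\,\tau\tau^T/N+W$ and $W$ is the Gaussian orthogonal ensemble of Appendix A. By Lemma B.1, the maxima of $\Phi$ and $\tilde\Phi$ over a non-random set agree asymptotically, provided the coordinates come from a fixed finite alphabet. With high probability $\|W\|\le3$, and then

$$
|\tilde\Phi(x)-\tilde\Phi(y)|\le(\sqrt s+3)\|x-y\|\,\|x+y\|/N. \tag{20}
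$$

The next proposition uses a discretised form of the usual spectral estimator.

**Proposition 4.4.** *Assume (19) with $s>1$. Let $e_s=P(\xi\ge\sqrt{s-1})$ for standard normal $\xi$. For each $\epsilon>0$ there are consistent confidence sets of diameter at most $2(e_s+\epsilon)n$. In particular, diameter at most $(\frac12-c)n$ is attainable, for some $c>0$, whenever $s>1.455$.*

*Proof.* Let $v$ be the leading eigenvector of $\tilde A$, with $\|v\|^2=N$ and $\langle v,\tau\rangle\ge0$. Put $\rho=\sqrt s+1/\sqrt s>2$. By (A2) and orthogonal invariance, $v$ can be coupled to a standard normal vector $\xi$ so that

$$
\bigl\|v-\sqrt{1-1/s}\,\tau-\xi/\sqrt s\bigr\|=o_P(\sqrt N).
$$

Given $\delta>0$, choose a finite $\mathscr A\subset\mathbb R$ such that $v$ is within $\delta\sqrt N$ of $\mathscr A^N$ with high probability. Put

$$
\mathscr X=\bigl\{x\in\mathscr A^N:\bigl|\|x\|-\sqrt N\bigr|\le\delta\sqrt N\bigr\}.
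$$

By (20), $\max_{\mathscr X}\tilde\Phi\ge\rho-C\delta$ with high probability, where $C$ depends only on $s$. If $x^\perp$ is the component of $x\in\mathscr X$ orthogonal to $v$, then (A2) gives

$$
\tilde\Phi(x)\le\rho(1+\delta)^2-(\rho-2)\|x^\perp\|^2/N+o_P(1).
$$

So $\tilde\Phi(x)\ge\rho-2C\delta$ implies $\|x-v\|^2\le C'\delta N$, possibly after replacing $x$ by $-x$. For small $\delta$, it then follows that

$$
\#\{i:\tau_ix_i\le0\}\le\#\{i:\tau_iv_i\le\delta^{1/4}\}+C'\delta^{1/2}N\le(e_s+\epsilon)N.
$$

Let $\mathscr X'$ be the non-random set of $x\in\mathscr X$ for which neither $x$ nor $-x$ satisfies $\#\{i:\tau_ix_i\le0\}\le(e_s+\epsilon)N$. We have shown that $\max_{\mathscr X'}\tilde\Phi\le\max_{\mathscr X}\tilde\Phi-C\delta$ with high probability. By Lemma B.1, with high probability no maximiser of $\Phi$ over $\mathscr X$ lies in $\mathscr X'$. This probability is the same for all $\theta_0$.

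Let $\hat x$ be such a maximiser. Take the assignments that have a representative $\sigma$ with $\#\{i:\sigma_i\hat x_i\le0\}\le(e_s+\epsilon)N$. They form a consistent confidence set. Two such representatives differ in at most $2(e_s+\epsilon)N$ coordinates, which bounds the diameter. Finally, $e_s<\frac14$ when $\sqrt{s-1}>0.6745$. ∎

**Theorem 4.5.** *Assume (19) and $\gamma_n(1-\gamma_n)=e^{-o(n)}$.*

*(i) If $s<4\mathsf P_*^2$, then with high probability $E_n$ contains an assignment at distance $\lfloor n/2\rfloor$ from $\theta_0$. Moreover, $\operatorname{diam}E_n=n/2-o_P(n)$.*

*(ii) If $s>4\mathsf P_*^2$, then, uniformly over the members of $E_n$,*

$$
\langle\sigma,\tau\rangle^2/N^2\ge1-2\mathsf P_*/\sqrt s-o_P(1).
$$

*Proof.* The variable $N\Phi(\tau)$ is a sum of bounded independent terms, with mean $(\sqrt s+o(1))N$ and variance $O(N)$. Bernstein's inequality gives $P_{\theta_0}(|\Phi(\tau)-\sqrt s|>\epsilon)\le e^{-cn}$. By (6), invariance and Markov's inequality, $\Pi(|\Phi-\sqrt s|>\epsilon\,|X)\le e^{-cn/2}$ with high probability. As in (16), for each $\epsilon>0$, with high probability,

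$$
\{\Phi>\sqrt s+\epsilon\}\subset E_n\subset\{\Phi\ge\sqrt s-\epsilon\}. \tag{21}
$$

(i) The law of $W$ is invariant under sign changes of the coordinates. So the maximiser of $x^TWx$ over $\{\pm1\}^N$, taken with a random sign, is uniformly distributed. Changing $O_P(\sqrt N)$ of its coordinates yields a member of $\mathscr X=\{\sigma\in\Sigma_n:|\langle\sigma,\tau\rangle|\le2\}$. By (A3), (20) and Lemma B.1, $\max_{\mathscr X}\Phi\to2\mathsf P_*>\sqrt s$. The first claim now follows from (21).

For the diameter, it remains to find a member of $E_n$ close to $\theta_0$. The variables $y_i=\tau_i(\tilde A\tau)_i$ are jointly normal, with mean $\sqrt s$ and covariances $1\{i=j\}+1/N$. For small $\delta>0$, with high probability each community contains $\lfloor\delta n\rfloor$ vertices with $y_i<-4$. Changing the labels on the set $S$ of these vertices raises $\tilde\Phi$ by at least

$$
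\frac4N\sum_{i\in S}(-y_i-\|W\|)\ge3\delta.
$$

Since $\tilde\Phi(\tau)\to\sqrt s$, Lemma B.1 and (21) show that $E_n$ meets the ball of radius $\delta n$ around $\theta_0$. Hence $\operatorname{diam}E_n\ge\lfloor n/2\rfloor-\delta n$ with high probability.

(ii) Let $0<b<1-2\mathsf P_*/\sqrt s$. By (A3), $\tilde\Phi\le b\sqrt s+2\mathsf P_*+o_P(1)$ on $\{\sigma\in\Sigma_n:\langle\sigma,\tau\rangle^2\le bN^2\}$. By Lemma B.1, the same holds for $\Phi$. As $b\sqrt s+2\mathsf P_*<\sqrt s$, (21) shows that $E_n$ avoids this set with high probability. ∎

Proposition 4.4 and Theorem 4.5(i) both apply when $1.455<s<4\mathsf P_*^2$. This interval is non-empty independently of the numerical value of $\mathsf P_*$, because $4\mathsf P_*^2\ge16/\pi^2>1.62$ by (A3).

## 5. Conclusions and discussion

Collecting assignments by posterior weight gives the credible set with the fewest members, but not the narrowest one. Under almost-exact recovery, the loss is the factor $\kappa(\lambda)$, which depends only on the limiting odds ratio. At bounded signal-to-noise ratio, the set can be as wide as the parameter space although narrower confidence sets exist. Just above the Kesten–Stigum threshold, no consistent confidence set avoids maximal diameter.

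The analysis has three limitations. First, the odds ratio is bounded, which excludes cases such as $q_n=0$. Second, we do not treat the window in which $m_n$ has a finite positive limit. Third, we do not locate the threshold for confidence sets of non-trivial diameter. At diverging degree it lies in $(1,1.455]$, and the proof of Theorem 4.3 gives only a very small value of $s_*-1$.

A natural next question is whether, at each fixed $s$ and diverging degree, the least diameter is asymptotically the smaller of $n/2$ and twice the least radius. This would identify the threshold as the point where the best estimator mislabels one quarter of the vertices.

## Appendix A. Conventions and quoted results

Unless stated otherwise, probabilities refer to $P_{\theta_0}$ and limits to $n\to\infty$. "With high probability" means with probability tending to one. A confidence set of level $\gamma$ satisfies $P_\theta(\theta\in C(X))\ge\gamma$ for all $\theta$. A sequence of confidence sets is consistent if its levels tend to one. The Chernoff, Bernstein, Efron–Stein and bounded differences inequalities are as in Boucheron et al. (2013).

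The matrix $W$ is symmetric and $N\times N$, with independent centred normal entries on and above the diagonal. Their variance is $2/N$ on the diagonal and $1/N$ off it.

**(A1)** Let $Y$ be a sum of independent Bernoulli variables with $\operatorname{Var}Y=v$, and let $\varphi$ be the standard normal density. For a universal constant $C$ (see Pitman, 1997),

$$
\sup_{j\in\mathbb Z}\bigl|\sqrt v\,P(Y=j)-\varphi\bigl((j-\mathbb EY)/\sqrt v\bigr)\bigr|\le C/\sqrt v.
$$

**(A2)** In probability, $\|W\|\to2$. Let $s>1$ and let $u$ be a non-random unit vector. The two largest eigenvalues of $\sqrt s\,uu^T+W$ tend to $\sqrt s+1/\sqrt s$ and $2$. The squared inner product of its leading unit eigenvector with $u$ tends to $1-1/s$ (Benaych-Georges and Nadakuditi, 2011).

**(A3)** In probability, $N^{-1}\max_{x\in\{\pm1\}^N}x^TWx\to2\mathsf P_*$ (Talagrand, 2006; see Dembo et al., 2017). Numerically $\mathsf P_*\approx0.7632$, and rigorously $\mathsf P_*\ge2/\pi$ (Aizenman et al., 1987).

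## Appendix B. Comparison with a Gaussian matrix

The following lemma is an instance of Lindeberg's method, as applied to spin glasses by Chatterjee (2005); see also Carmona and Hu (2006).

**Lemma B.1.** *Assume (19). Let $\mathscr A\subset\mathbb R$ be finite, and let $\mathscr X_n\subset\mathscr A^N$ be non-random and non-empty. Then both $\max_{\mathscr X_n}\Phi$ and $\max_{\mathscr X_n}\tilde\Phi$ equal $\mathbb E\max_{\mathscr X_n}\tilde\Phi+o_P(1)$.*

*Proof.* The diagonal of $\tilde A$ changes the maximum by $O(N^{-1/2})$ in expected absolute value, so we discard it. Each maximum is $(C/N)$-Lipschitz in each entry, and the entries have variance $O(1/N)$. By the Efron–Stein inequality, both maxima have variance $O(1/N)$.

To compare expectations, fix $\beta>0$ and put

$$
\Psi(A)=\frac1{\beta N}\log\sum_{x\in\mathscr X_n}\exp\Bigl(\beta\sum_{i\ne j}A_{ij}x_ix_j\Bigr).
$$

This differs from the maximum by at most $\beta^{-1}\log|\mathscr A|$. Its first three derivatives in any one entry are bounded by $C_\beta/N$.

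By (4) and (19), $\lambda_n\to0$. Hence

$$
\mathbb EA_{ij}=\sqrt{s_n}\,\tau_i\tau_j/N,\qquad\mathbb EA_{ij}^2=(1+o(1))/N,\qquad|A_{ij}|=o(1).
$$

So the first two moments of $A_{ij}$ and $\tilde A_{ij}$ agree up to $o(1/N)$, and both third absolute moments are $o(1/N)$. Replace the entries one at a time and use Taylor's theorem. This gives $|\mathbb E\Psi(A)-\mathbb E\Psi(\tilde A)|\le N^2(C_\beta/N)\,o(1/N)\to0$. Finally, let $\beta\to\infty$. ∎
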